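\documentclass{article}

\usepackage{times}
\usepackage[round]{natbib}
\usepackage{appendix}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\argmin}{\mathop{\mathrm{argmin}}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\def\TV{\mathrm{TV}}
\def\hbeta{\hat{\beta}}
\def\hf{\hat{f}}
\def\bT{\bar{T}}

\begin{document}

\title{A Short Proof of the Trend Filtering Rate for Arbitrary Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, elementary proof of the theorem of Wang, Smola and
Tibshirani that $k$th order trend filtering converges at the rate
$n^{-(2k+2)/(2k+3)}$ when the $k$th derivative of the regression
function has bounded variation.  A count of sign changes reduces every
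order $k$ to order zero, and order zero follows from the probability
that a random walk crosses a straight line.  The proof uses no metric
entropy, chaining, or spline approximation, and loses no logarithmic
factor.  It yields a finite sample risk bound with explicit constants,
and shows that the original condition on the gaps between input points
can be dropped.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Total variation penalties are a standard way to estimate a function
whose smoothness varies across its domain; see \citet{locadapt} for
their use with splines, and \citet{steidl}, \citet{l1tf},
\citet{trendfilter} for the discrete version known as trend filtering.
This paper concerns the main theorem of \citet{fallfact}, their
Theorem 1.  It states that $k$th order trend filtering, with tuning
parameter $\lambda=\Theta(n^{1/(2k+3)})$, has average squared error
$O_\P(n^{-(2k+2)/(2k+3)})$, provided that the $k$th derivative of the
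true function has bounded variation, the errors are i.i.d., mean zero
and sub-Gaussian, and the inputs in $[0,1]$ have largest gap
$O(\log n/n)$.  The proofs of this rate that we know of all depend on
entropy bounds and empirical process theory.  We give one that does
not.  Its main points are these.
\begin{itemize}
\item Sampling a function cannot increase the variation of its $k$th
  derivative.  The estimate can therefore be compared with the true
  function directly, with no approximation step.
\item After a piecewise polynomial is regressed out of a vector, the
  ordinary total variation of the residual is at most a small multiple
  of the $k$th order penalty.  So the noise has to be studied only at
  order zero.
\item At order zero, the noise is controlled by its sums over
  intervals, and these are controlled by a single martingale
  inequality.
\end{itemize}
None of the three steps places a condition on the spacing of the
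inputs, so we obtain the theorem without its gap assumption.

We begin by fixing notation.  Let $k \geq 0$ and $n \geq k+2$ be
integers, and consider the model
\begin{equation}
\label{eq:model}
y_i = f_0(x_i)+\epsilon_i, \;\;\; i=1,\ldots n,
\end{equation}
with inputs $0 \leq x_1 < \ldots < x_n \leq 1$.  The errors are
independent, mean zero and sub-Gaussian, meaning that for some
$\sigma>0$,
\begin{equation}
\label{eq:subg}
\E \exp(s\epsilon_i) \leq \exp(\sigma^2s^2/2)
\;\;\; \text{for all $s \in \R$ and all $i$}.
\end{equation}
In particular $\E\epsilon_i^2 \leq \sigma^2$.  The discrete derivatives
of a vector $v \in \R^n$ are $v^{[0]}=v$ and
\begin{equation}
\label{eq:deriv}
v^{[j]}_i = \frac{j}{x_{i+j}-x_i}
\big(v^{[j-1]}_{i+1}-v^{[j-1]}_i\big), \;\;\; i=1,\ldots n-j,
\end{equation}
and their variations are the seminorms
\begin{equation*}
T_j(v) = \sum_{i=1}^{n-j-1} \big|v^{[j]}_{i+1}-v^{[j]}_i\big|.
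\end{equation*}
The $k$th order trend filtering estimate is
\begin{equation}
\label{eq:tf}
\hbeta = \argmin_{\beta \in \R^n} \, \frac12 \|y-\beta\|_2^2 +
\frac{\lambda}{k!} \, T_k(\beta).
\end{equation}
This is exactly the estimate of \citet{fallfact}: the recursion for
their difference operators is \eqref{eq:deriv} in matrix form, and in
their notation $T_k(\beta)=\|D^{(k+1)}\beta\|_1$.  We also need the
variation of $v$ after padding it with $v_0=v_{n+1}=0$,
\begin{equation*}
\bT(v) = \sum_{i=0}^n |v_{i+1}-v_i| = |v_1|+T_0(v)+|v_n|.
\end{equation*}
For a function $g$ on $[0,1]$, $\TV(g)$ is the supremum of
$\sum_i |g(t_{i+1})-g(t_i)|$ over finite increasing sequences.  As
usual, for a $k$ times weakly differentiable function $f$ we take
$f,\ldots f^{(k-1)}$ to be absolutely continuous, and
$\TV(f^{(k)}) \leq C$ means that this bound holds for some version of
$f^{(k)}$ (for $f$ itself, when $k=0$).

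Section \ref{sec:props} states three lemmas, one for each point in the
list above.  Section \ref{sec:why} compares our argument with earlier
ones.  Section \ref{sec:tf} gives the convergence theorem, for fixed
and then random inputs, and Section \ref{sec:discuss} concludes.

\section{Basic properties}
\label{sec:props}

The first two lemmas are deterministic facts about the penalty.  The
third concerns the noise, and involves neither the order $k$ nor the
inputs.  Complete proofs are in the appendix.

\subsection{Variation of a sampled function}

\begin{lemma}
\label{lem:sample}
If $f$ is $k$ times weakly differentiable with $\TV(f^{(k)}) \leq C$,
and $v=(f(x_1),\ldots f(x_n))$, then $T_k(v) \leq C$.  In particular,
$T_k(v)=0$ when $f$ is a polynomial of degree at most $k$.
\end{lemma}

The passage from continuous to discrete variation has been regarded as
an obstacle in the analysis of trend filtering; see Remark 2.1 of
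\citet{guntuboyina}.  It is, however, a quick consequence of the
classical Genocchi-Hermite formula for divided differences
\citep[see][]{deboor}, which writes $v^{[k]}_i$ as an average of
$f^{(k)}$.  We rederive that formula in the proof.

\subsection{Reduction to order zero}

Given an integer $m \geq 1$, partition $[0,1]$ into $m$ intervals of
length $1/m$, called bins.  Let $\Pi$ be the orthogonal projection in
$\R^n$ that fits a polynomial of degree at most $k$ by least squares,
separately over the inputs in each bin.  Its rank is at most $(k+1)m$.
A bin may contain any number of inputs, including none.

\begin{lemma}
\label{lem:reduce}
For every $v \in \R^n$, we have
$\bT(v-\Pi v) \leq 2m^{-k} \, T_k(v)$.
\end{lemma}

The proof combines two textbook arguments, the one that counts the
zeros of an orthogonal polynomial and a discrete form of Rolle's
theorem.  Within a bin, a nonzero residual changes sign at least $k+1$
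times.  Each of its first $k$ discrete derivatives must then change
sign as well, and is therefore bounded by its own variation.

\subsection{The noise at order zero}

For a set of indices $I$, write $\epsilon(I)=\sum_{i \in I}\epsilon_i$.
Given $\mu>0$, define $M \in \R^n$ by
\begin{equation}
\label{eq:m}
M_i = \max_{I \ni i} \, \frac{(|\epsilon(I)|-2\mu)_+}{|I|},
\end{equation}
where $I$ ranges over the intervals of consecutive indices in
$\{1,\ldots n\}$ that contain $i$.

\begin{lemma}
\label{lem:noise}
For every $r \in \R^n$,
\begin{equation}
\label{eq:noise}
\epsilon^T r \leq \|M\|_2 \|r\|_2 + \mu \, \bT(r).
\end{equation}
Moreover, $\E\|M\|_2^2 \leq 2n\sigma^4/\mu^2$.
\end{lemma}

Penalized interval averages like \eqref{eq:m} are the building blocks
of the formula of \citet{minmax} for the order zero estimate.  For
related pointwise results see \citet{zhang} and \citet{ghoshal}; the
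latter authors find exponential tails in the limit, as we do for $M_i$.
We prove \eqref{eq:noise} by the standard decomposition of total
variation into level sets, a viewpoint also taken by \citet{graphs}.
The order $n/\mu^2$ matches the energy of a taut string that stays
within $\mu$ of a Brownian path up to time $n$ \citep{lifshits}.

\section{Why not just use entropy, or a union bound?}
\label{sec:why}

Earlier analyses take one of two routes.  The first goes through metric
entropy.  \citet{trendfilter} and \citet{fallfact} rewrite
\eqref{eq:tf} as a lasso problem in the falling factorial basis, show
that this basis is close to the truncated power basis, and apply a
stability result for the lasso.  This transfers the question to the
locally adaptive regression spline, whose rate is Theorem 10 of
\citet{locadapt}.  That rate in turn rests on spline approximation, on
the entropy of a bounded variation class, and on a chaining bound for
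the empirical process.  \citet{additive} avoid the comparison between
estimators, but keep the entropy and approximation arguments.
\citet{guntuboyina} also use entropy, for the constrained estimator
with evenly spaced inputs and Gaussian errors.  This route gives the
sharp rate, but much of its work is done inside the general results
that it calls on.

The second route is elementary.  One projects the noise onto a
subspace of low dimension, and takes $\lambda$ so large that, by a
union bound, the penalty dominates all of the remaining noise
\citep{graphtf,dalalyan}.  The closest work to ours is
\citet{ortelli}, who do this with piecewise polynomials, for evenly
spaced inputs and Gaussian errors.  The union bound has a price: their
rate carries an extra factor $(\log n)^{1/(2k+3)}$, and their $\lambda$
must be larger than $n^{1/(2k+3)}$ by the same factor.

We borrow the projection and the basic inequality from this second
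route, and replace the union bound by Lemmas \ref{lem:reduce} and
\ref{lem:noise}.  The penalty is no longer asked to dominate the noise
everywhere.  Any excess is recorded in the vector $M$, and is paid for
through $\|M\|_2^2$.  Since this is a sum over locations and not a
maximum, its mean is bounded one coordinate at a time, and no logarithm
appears.

\section{Convergence of trend filtering}
\label{sec:tf}

\subsection{Fixed input points}

Together, the three lemmas give the theorem.

\begin{theorem}
\label{thm:fixed}
Let $y$ follow \eqref{eq:model}, with any fixed inputs
$0 \leq x_1 < \ldots < x_n \leq 1$ and independent errors satisfying
\eqref{eq:subg}.  Suppose that $f_0$ is $k$ times weakly differentiable
and $\TV(f_0^{(k)}) \leq C$.  Then for every $\lambda>0$ and every
integer $m \geq 1$, writing $\gamma=\lambda/k!$, the estimate
\eqref{eq:tf} obeys
\begin{equation}
\label{eq:risk}
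\E \sum_{i=1}^n \big(\hbeta_i-f_0(x_i)\big)^2 \leq
(k+1)\sigma^2 m + \frac{8\sigma^4 n}{\gamma^2m^{2k}} + 4\gamma C.
\end{equation}
In particular, if $k,\sigma,C$ are fixed and
$\lambda=\Theta(n^{1/(2k+3)})$, then
\begin{equation}
\label{eq:rate}
\frac1n \sum_{i=1}^n \big(\hbeta_i-f_0(x_i)\big)^2 =
O_\P\big(n^{-(2k+2)/(2k+3)}\big),
\end{equation}
and the same rate holds in expectation.
\end{theorem}

\noindent
{\it Remark 1.}  This contains Theorem 1 of \citet{fallfact}, which is
\eqref{eq:rate} under the further assumptions that the largest gap is
$O(\log n/n)$ and that the errors are identically distributed.  Any
positive constants are allowed in $\lambda=\Theta(n^{1/(2k+3)})$.  The
rate cannot be improved in general, since it is minimax for evenly
spaced inputs and Gaussian errors \citep{donoho,trendfilter}.

\medskip
\noindent
{\it Remark 2.}  The dependence on $C$ and $\sigma$ can be read off
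from \eqref{eq:risk}.  For $C>0$, let $m_*=(nC^2/\sigma^2)^{1/(2k+3)}$,
and take $m=\lceil m_* \rceil$ and $\gamma=\sigma^2m_*/C$.  The last
two terms in \eqref{eq:risk} then add up to at most $12\sigma^2m_*$, so
that for all inputs,
\begin{equation*}
\E \, \frac1n \sum_{i=1}^n \big(\hbeta_i-f_0(x_i)\big)^2 \leq
(k+13) \, C^{\frac{2}{2k+3}}
\Big(\frac{\sigma^2}{n}\Big)^{\frac{2k+2}{2k+3}} +
(k+1)\frac{\sigma^2}{n}.
\end{equation*}

\subsection{Random input points}

The right side of \eqref{eq:risk} does not depend on the inputs.
Conditioning on them gives the following at once.

\begin{corollary}
\label{cor:random}
Theorem \ref{thm:fixed} remains true when the inputs
$0 \leq x_1 < \ldots < x_n \leq 1$ are random, with any joint
distribution, and are independent of the errors.
\end{corollary}

This covers sorted i.i.d.\ draws from any continuous distribution on
$[0,1]$.  The lower bound on the density in Corollary 1 of
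\citet{fallfact} is thus not needed.

\section{Discussion}
\label{sec:discuss}

We derived the convergence rate of trend filtering, of every order and
over arbitrary inputs, from one inequality for the noise at order zero.
The argument separates the roles of the assumptions.  The smoothness of
$f_0$ is used only to bound the penalty at the true signal, the
exponent in the rate comes from the factor $m^{-k}$ in Lemma
\ref{lem:reduce}, and the tails of the errors are used only to bound
$\E M_i^2$.  We have made no attempt to optimize the constants, nor to
treat the faster rates available when $f_0$ has few knots
\citep{guntuboyina,ortelli}.

\appendix
\appendixpage

\section{Proofs}

Beyond calculus and elementary probability, we use one outside result,
the maximal inequality of \citet{ville}: if $Z_0=1,Z_1,\ldots Z_N$ is a
nonnegative supermartingale, then $\P(\max_\ell Z_\ell \geq c) \leq 1/c$
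for every $c>0$.

\subsection{Proof of Lemma \ref{lem:sample} (variation of a sampled
function)}

Let $\Sigma_j$ be the simplex of nonnegative weights
$w=(w_0,\ldots w_j)$ that sum to 1, with the measure
$dw=dw_1\cdots dw_j$ of total mass $1/j!$.  The Genocchi-Hermite
formula says that
\begin{equation}
\label{eq:gh}
v_i^{[j]} = j! \int_{\Sigma_j}
f^{(j)}(w_0x_i+\ldots+w_jx_{i+j}) \, dw, \;\;\; j=0,\ldots k.
\end{equation}
This is trivial for $j=0$.  For $j \geq 1$, fix $w_1,\ldots w_{j-1}$
and integrate over $w_j$.  The argument of $f^{(j)}$ has slope
$x_{i+j}-x_i$ in $w_j$, so the result is the value of $f^{(j-1)}$ on
the face $w_0=0$, minus its value on the face $w_j=0$, divided by
$x_{i+j}-x_i$.  By induction, the integrals over these faces are
$v^{[j-1]}_{i+1}/(j-1)!$ and $v^{[j-1]}_i/(j-1)!$, and
\eqref{eq:deriv} gives \eqref{eq:gh}.

For each $w \in \Sigma_k$, the points
$t_i(w)=w_0x_i+\ldots+w_kx_{i+k}$ increase with $i$.  Hence
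\begin{equation*}
T_k(v) \leq k! \int_{\Sigma_k} \sum_{i=1}^{n-k-1}
\big|f^{(k)}(t_{i+1}(w))-f^{(k)}(t_i(w))\big| \, dw \leq C.
\end{equation*}

\subsection{Proof of Lemma \ref{lem:reduce} (reduction to order zero)}

The vector $v-\Pi v$ is the sum of the residuals from the separate
bins, each extended by zeros.  Since $\bT$ is subadditive, and the
terms of $T_k(v)$ that lie within different bins are distinct, it is
enough to prove the bound for one bin.  Relabel its inputs as
$x_1,\ldots x_N$, restrict $v$ to them, and let $r \in \R^N$ be the
residual.  We may assume that $r \neq 0$.

First, $r$ has at least $k+1$ sign changes, zeros being ignored (so in
particular $N \geq k+2$).  Otherwise, by placing one root at each sign
change, we would get a polynomial $q$ of degree at most $k$ with
$q(x_i)r_i>0$ whenever $r_i \neq 0$.  This contradicts the least
squares equation $\sum_i q(x_i)r_i=0$.

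Next, taking differences loses at most one sign change.  Indeed, if the
entries $u_{i_0},\ldots u_{i_s}$ of a vector alternate in sign, with
$i_0<\ldots<i_s$, then for each $\ell=1,\ldots s$ some increment of $u$
between $i_{\ell-1}$ and $i_\ell$ has the sign of $u_{i_\ell}$.  As the
weights in \eqref{eq:deriv} are positive, each of
$r^{[0]},\ldots r^{[k]}$ takes both signs, and so
$\|r^{[j]}\|_\infty \leq T_j(r)$.  Thus for $j=1,\ldots k$,
\begin{equation*}
T_{j-1}(r) = \sum_{i=1}^{N-j} \frac{x_{i+j}-x_i}{j} \, |r_i^{[j]}|
\leq (x_N-x_1) \, \|r^{[j]}\|_\infty \leq \frac{T_j(r)}{m},
\end{equation*}
because each gap between adjacent inputs lies in at most $j$ of the
intervals $[x_i,x_{i+j}]$.  It follows that
$T_0(r) \leq m^{-k}T_k(r)=m^{-k}T_k(v)$, where the equality holds since
$T_k(v-r)=0$ by Lemma \ref{lem:sample}.  Finally, the linear
interpolant of $r$ passes through zero on its way from $r_1$ to $r_N$.
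So $|r_1|+|r_N| \leq T_0(r)$, and $\bT(r) \leq 2T_0(r)$.

\subsection{Proof of Lemma \ref{lem:noise} (noise at order zero)}

Let $I$ be an interval.  By \eqref{eq:m}, each $i \in I$ has
$M_i \geq (|\epsilon(I)|-2\mu)/|I|$, and summing gives
$|\epsilon(I)| \leq \sum_{i \in I}M_i+2\mu$.  Any set of indices $A$,
with indicator vector $1_A$, is a disjoint union of $\bT(1_A)/2$
intervals.  Therefore
\begin{equation*}
|\epsilon^T 1_A| \leq M^T 1_A + \mu \, \bT(1_A).
\end{equation*}
Given $u \in \R^n$ with nonnegative entries, apply this to
$A_t=\{i : u_i>t\}$ and integrate over $t>0$.  As
$\int_0^\infty 1_{A_t}\,dt=u$ and
$\int_0^\infty \bT(1_{A_t})\,dt=\bT(u)$, we get
$|\epsilon^Tu| \leq M^Tu+\mu\bT(u)$.  Now add these bounds for the
positive and negative parts of $r$.  Since $\bT(r_+)+\bT(r_-)=\bT(r)$
and $M^T(r_++r_-) \leq \|M\|_2\|r\|_2$, this proves \eqref{eq:noise}.

For the moment bound, fix $i$ and $t>0$.  Let $W_\ell$ be the sum of
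the first $\ell$ terms in any one of the four sequences
$\pm(\epsilon_i,\ldots \epsilon_n)$ and
$\pm(\epsilon_{i-1},\ldots \epsilon_1)$.  With $s=2t/\sigma^2$,
condition \eqref{eq:subg} makes $\exp(s(W_\ell-t\ell))$ a
supermartingale starting at 1.  By Ville's inequality,
\begin{equation*}
\P(W_\ell>\mu+t\ell \;\, \text{for some $\ell$}) \leq
\exp(-2\mu t/\sigma^2).
\end{equation*}
If $M_i>t$, then $|\epsilon(I)|>2\mu+t|I|$ for some interval
$I=\{a,\ldots b\}$ containing $i$.  One of its two parts
$J=\{a,\ldots i-1\}$ and $J=\{i,\ldots b\}$ must then satisfy
$|\epsilon(J)|>\mu+t|J|$, so one of the four walks crosses the line
$\mu+t\ell$.  Hence $\P(M_i>t) \leq 4\exp(-2\mu t/\sigma^2)$, and
\begin{equation*}
\E M_i^2 \leq \int_0^\infty 8t \exp(-2\mu t/\sigma^2) \, dt =
\frac{2\sigma^4}{\mu^2}.
\end{equation*}
Summing over $i$ finishes the proof.

\subsection{Proof of Theorem \ref{thm:fixed} (risk bound and rate)}

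Let $\beta_0=(f_0(x_1),\ldots f_0(x_n))$ and $v=\hbeta-\beta_0$.  Take
$\mu=\gamma m^k/2$ in \eqref{eq:m}, and set
$S=(\|\Pi\epsilon\|_2^2+\|M\|_2^2)^{1/2}$.  By Lemmas \ref{lem:noise}
and \ref{lem:reduce}, and the Cauchy-Schwarz inequality,
\begin{align*}
\epsilon^Tv &= (\Pi\epsilon)^T\Pi v+\epsilon^T(v-\Pi v) \\
&\leq \|\Pi\epsilon\|_2\|\Pi v\|_2 + \|M\|_2\|v-\Pi v\|_2 +
\mu\,\bT(v-\Pi v) \\
&\leq S\|v\|_2+\gamma T_k(v).
\end{align*}
Optimality in \eqref{eq:tf} says that $y-\hbeta=\epsilon-v$ is a
subgradient of $\gamma T_k$ at $\hbeta$.  The subgradient inequality,
evaluated at $\beta_0$, reads
\begin{equation*}
\|v\|_2^2 \leq \epsilon^Tv+\gamma T_k(\beta_0)-\gamma T_k(\hbeta).
\end{equation*}
Now $T_k(v) \leq T_k(\hbeta)+T_k(\beta_0)$, and $T_k(\beta_0) \leq C$
by Lemma \ref{lem:sample}.  The last two displays thus give
$\|v\|_2^2 \leq S\|v\|_2+2\gamma C$, and as
$2S\|v\|_2 \leq S^2+\|v\|_2^2$,
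\begin{equation*}
\|v\|_2^2 \leq \|\Pi\epsilon\|_2^2+\|M\|_2^2+4\gamma C.
\end{equation*}
We have
$\E\|\Pi\epsilon\|_2^2=\sum_i\Pi_{ii}\,\E\epsilon_i^2 \leq
(k+1)\sigma^2m$, and
$\E\|M\|_2^2 \leq 8\sigma^4n/(\gamma^2m^{2k})$ by Lemma
\ref{lem:noise}.  This proves \eqref{eq:risk}.

If $\lambda=\Theta(n^{1/(2k+3)})$, choose
$m=\lceil n^{1/(2k+3)}\rceil$.  All three terms in \eqref{eq:risk} are
then $O(n^{1/(2k+3)})$.  Dividing by $n$ gives the rate in expectation,
and Markov's inequality gives \eqref{eq:rate}.

\end{document}
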